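# Constant-Depth Networks Provably Stop at the Lower Belief-Propagation Fixed Point on Hierarchical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical generative model, a hidden class label is expanded along a tree into $n$ observed tokens. Belief propagation predicts the label optimally, but its depth grows with the tree. The accuracy available at constant depth has been known only in special cases, where it equals either the Bayes accuracy or that of guessing. In this work, we determine it for generic noisy grammars, assuming $\mathsf{TC}^0\neq\mathsf{NC}^1$. The benchmark is the accuracy $\alpha^-$ of belief propagation run on a vanishing random fraction of the symbols in the tree. For every grammar with strictly positive rule probabilities, exceeding $\alpha^-$ is $\mathsf{NC}^1$-hard on the data distribution itself. Conversely, for generic grammars and all but countably many noise levels, a constant number of linear threshold units approaches $\alpha^-$. In particular, Bayes-optimal inference can be $\mathsf{NC}^1$-hard above the Kesten–Stigum threshold, even with binary symbols. The lower bound applies to constant-depth log-precision transformers, and it has an unconditional counterpart for polynomials of degree $n^{\Omega(1)}$.

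## 1 Introduction

Hierarchical generative models are a standard setting for studying why depth helps in learning (Mossel, 2016; Cagnetta et al., 2024; Mei, 2024). A class label sits at the root of a tree, each symbol is rewritten into $d$ symbols by a random rule, and only the leaves are observed. Belief propagation (BP) computes the posterior of the label with one round of messages per level.

A network of fixed depth cannot copy this computation, but it may not need to. Above the *Kesten–Stigum (KS) threshold*, a linear statistic of the leaves is already correlated with the label (Kesten and Stigum, 1966). A network can compute such statistics near the root and refine them with a few rounds of BP. It is unclear whether more layers, or polynomially many units, can improve on this shortcut.

One approach to the question is through circuit complexity. Moitra, Mossel and Sandon (2020) asked when constant-depth threshold circuits ($\mathsf{TC}^0$) can compete with the Bayes predictor. They showed that such circuits can do so in the symmetric binary model far above the KS threshold. They also constructed a 16-symbol model, with second eigenvalue zero, in which even beating a random guess is $\mathsf{NC}^1$-hard. In these examples, shallow circuits extract all of the information or none of it.

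A second approach comes from statistical physics. Ricci-Tersenghi, Semerjian and Zdeborová (2019) describe *hybrid-hard* phases, in which BP has two nontrivial stable fixed points and only the less informative one is reached from a weak initialization. The lower fixed point is believed to be a computational barrier. However, an analysis of BP does not constrain other predictors, and the known lower bounds on trees are too weak to locate such a barrier for threshold circuits. We therefore ask:

> *What is the best accuracy that a constant-depth, polynomial-size network can attain on hierarchical data?*

### 1.1 Main contributions

Reveal each symbol of the tree independently with probability $\varepsilon$, and hide everything else, including the other leaves. Let $\alpha^-$ be the Bayes accuracy of this observation as the height grows and then $\varepsilon\to0$. For generic grammars and all but countably many noise levels, we prove that

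$$
\sup_{(f_h)\in\mathsf{TC}^0}\ \liminf_{h\to\infty}\ \mathrm{acc}(f_h)=\alpha^-\qquad\text{unless }\mathsf{TC}^0=\mathsf{NC}^1. \tag{1}
$$

The hardness half of (1) needs only positive rule probabilities. It allows correlated siblings and rules that change from level to level, and it imposes no spectral condition. The other half uses a constant number of threshold units followed by a lookup table.

We also give binary grammars above the KS threshold whose Bayes accuracy is close to $1$ while $\alpha^-$ is close to $1/2$. These are hybrid-hard phases whose hardness follows from a worst-case complexity assumption.

### 1.2 Related work

**Complexity of inference on trees.** Moitra et al. (2020) conjectured that detection, meaning any constant advantage over guessing, is $\mathsf{NC}^1$-hard below the KS threshold. Their reduction represents symbols implicitly by group products that shorten down the tree. We use this idea too, but their model was built from a group, whereas our rules have no algebraic structure. Koehler and Mossel (2022) and Huang and Mossel (2025) proved low-degree lower bounds for detection, the latter for all ergodic chains below the threshold. We study the optimal accuracy, including the regime where detection is easy.

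**Fixed points of BP.** Side information of the kind we use was studied by Kanade, Mossel and Schramm (2016), and under the name *survey* by Abbe et al. (2021). In the symmetric binary model the nontrivial fixed point is unique (Mossel, Neeman and Sly, 2016, for strong signal; Yu and Polyanskiy, 2022, in general). Gu and Polyanskiy (2023) treat the Potts model. Janson and Mossel (2004) showed that weak observations die out below the KS threshold, and Appendix C.3 is a version of their argument. These results compare fixed points with each other. Ours gives the lower one a computational meaning.

**Neural networks on hierarchical data.** Mei (2024) approximates BP by networks whose depth grows with the tree. Ren et al. (2026) prove learning guarantees for deep networks on the random hierarchy model of Cagnetta et al. (2024). Log-precision transformers of constant depth lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023), so our lower bound applies to them however they are trained.

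### 1.3 Notation

We write $[q]=\{1,\dots,q\}$, $\mathbf 1_A$ for the indicator of $A$, and $\delta_y$ for a point mass. Total variation distance is $\mathrm{TV}$, mutual information in nats is $I$, and $\mathrm{osc}(f)=\max f-\min f$.

## 2 Preliminaries

### 2.1 Circuit classes

All circuits are nonuniform, and symbols are encoded one-hot. The class $\mathsf{TC}^0$ consists of polynomial-size, constant-depth circuits of linear threshold gates. The class $\mathsf{NC}^1$ consists of polynomial-size, logarithmic-depth circuits of bounded fan-in. In an $\mathsf{NC}^0$ circuit, each output depends on a constant number of inputs.

We use the theorem of Barrington (1989). For every language in $\mathsf{NC}^1$, an input can be mapped to a word of polynomial length over the symmetric group $S_5$, each letter depending on one input bit, so that the product of the word is the identity exactly when the input is in the language.

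### 2.2 Comparison of channels

A channel $W(z\mid a)$ maps $a\in[q]$ to a random element of a finite set. Write $W\preceq W'$ if $W$ can be simulated by post-processing the output of $W'$. Given a prior, $\mathrm{acc}(W)$ is the best probability of guessing the input from the output. We use three operations.

- $W\otimes W'$ returns conditionally independent outputs of both channels.
- The noise channel $N_\theta$ keeps its input with probability $\theta$ and otherwise returns a uniform symbol. The channel $N_\theta W$ applies $N_\theta$ and then $W$.
- $E_\varepsilon W$ returns the output of $W$ and, independently with probability $\varepsilon$, also reveals the input.

These operations preserve $\preceq$, and $\mathrm{acc}$ is monotone. Two elementary facts will be used.

**(F1)** If $\theta_0\le\theta$, then $N_{\theta_0}W\preceq N_\theta W$. Indeed, one can replace the output by that of a uniform input with probability $1-\theta_0/\theta$.

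**(F2)** Suppose a channel is chosen at random, independently of the input, and is $\preceq W$ except with probability at most $\varepsilon$. Then the resulting channel is $\preceq E_\varepsilon W$, even if the choice is disclosed. Also, $\mathrm{acc}(E_\varepsilon W)\le\mathrm{acc}(W)+\varepsilon$.

## 3 Problem setup: hierarchical models and surveys

Fix $q,d\ge2$ and consider the complete $d$-ary tree of height $h$, with root $o$ and $n=d^h$ leaves.

**Definition 1 (Hierarchical model).** Draw $\sigma_o$ from a prior $\pi$ on $[q]$. Each vertex of height $j\ge1$ with symbol $a$ independently draws the symbols $y\in[q]^d$ of its children from a kernel $K_j(y\mid a)$. The observation $X$ is the string of leaf symbols. The model is *$\kappa$-positive* if $K_j(y\mid a)\ge\kappa$ for all $j,y,a$. The accuracy of a predictor is $\mathrm{acc}(f)=\mathbb P[f(X)=\sigma_o]$.

**Definition 2 (Survey).** The survey $S^\varepsilon$ reveals the symbol of each vertex independently with probability $\varepsilon$. We write $\alpha_h(\varepsilon)$ for the best accuracy of predicting $\sigma_o$ from $S^\varepsilon$ alone.

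The survey is only a benchmark. The predictors we study see $X$ and nothing else.

**Definition 3 (Noisy grammar).** A grammar is any kernel $\Gamma$ from $[q]$ to $[q]^d$. For $\theta\in(0,1)$, the model $(\Gamma,\theta)$ applies $\Gamma$ at every internal vertex and passes each child through $N_\theta$. It is $\kappa$-positive with $\kappa=((1-\theta)/q)^d$.

Let $\mathcal B_\theta W$ be the channel that applies $\Gamma$ and observes each child through $N_\theta W$. This is the BP recursion on channels. The survey of a tree of height $h$ is the channel $W_{\varepsilon,h}$, where $W_{\varepsilon,0}$ reveals its input with probability $\varepsilon$ and

$$W_{\varepsilon,h+1}=E_\varepsilon\mathcal B_\theta W_{\varepsilon,h}.$$

Its accuracy is nondecreasing in $h$ and $\varepsilon$, and by (F1) also in $\theta$. Define

$$
\alpha^-(\theta):=\lim_{\varepsilon\downarrow0}\lim_{h\to\infty}\alpha_h(\varepsilon),\qquad \alpha^+(\theta):=\lim_{h\to\infty}\max_f\mathrm{acc}(f).
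$$

These are the accuracies that BP reaches from an infinitesimal seed and from fully informative messages, respectively.

**Definition 4 (Isotropy).** Let $\psi:[q]\to\mathbb R^{q-1}$ have affinely independent values that sum to zero. Define matrices $A_i$ and vectors $b_i$ by $\mathbb E_{y\sim\Gamma(\cdot\mid a)}\psi(y_i)=A_i\psi(a)+b_i$. The grammar is *isotropic* if $\psi$ can be chosen so that $\sum_{i=1}^dA_i^\top A_i=\rho I$ for some $\rho\ge0$. Its KS threshold is $\theta^2\rho=1$.

**Remark 1 (Isotropy is generic).** Every binary grammar is isotropic. So is the copying grammar, which gives the ferromagnetic Potts model with $\rho=d$.

In general, the Perron–Frobenius theorem for cones gives a nonzero positive semidefinite $\Sigma$ with $\sum_iA_i^\top\Sigma A_i=\rho\Sigma$. The kernel of $\Sigma$ is invariant under every $A_i$. If the $A_i$ share no nontrivial invariant subspace, then $\Sigma$ is invertible and $\Sigma^{1/2}\psi$ witnesses isotropy. This covers Lebesgue-almost every $\Gamma$.

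## 4 Main results: the accuracy attainable at constant depth

### 4.1 Hardness of beating the survey

Our first theorem, proved in Section 5.1, shows that a predictor that beats the survey can evaluate arbitrary Boolean formulas.

**Theorem 1 (Hardness).** *Fix $q,d\ge2$, $\kappa,C>0$ and $\varepsilon\in(0,1/2]$. For each $h$, take a $\kappa$-positive model of height $h$ and a predictor $f_h$. Suppose that for all large $h$,*

$$\mathrm{acc}(f_h)\ge\alpha_h(\varepsilon)+n^{-C}.$$

*Then every language in $\mathsf{NC}^1$ has polynomial-size circuits consisting of an $\mathsf{NC}^0$ layer, one layer of $f_h$ gates, and a single threshold gate. In particular, $(f_h)\in\mathsf{TC}^0$ implies $\mathsf{TC}^0=\mathsf{NC}^1$.*

For a noisy grammar, the hypothesis holds for some $\varepsilon$ whenever $\liminf_h\mathrm{acc}(f_h)>\alpha^-(\theta)$. Since the kernels may vary with the level, the theorem also covers the random hierarchy model with any fixed amount of noise at each level.

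The construction also gives a bound that needs no complexity assumption. A function has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ leaves.

**Corollary 1 (Low-degree estimation).** *There is $c>0$, depending only on $(q,d,\kappa,\varepsilon)$, such that for all large $h$, every $\kappa$-positive model, every real function $f$ of degree at most $n^c$, and every $g:[q]\to\mathbb R$,*

$$\mathbb E\big(f(X)-g(\sigma_o)\big)^2\ge\mathbb E\,\mathrm{Var}\big(g(\sigma_o)\mid S^\varepsilon\big).$$

### 4.2 A matching shallow predictor

The next theorem shows that the benchmark is attained without any survey. It is proved in Appendix C.

**Theorem 2 (Achievability).** *Let $\Gamma$ be isotropic. For all but countably many $\theta\in(0,1)$ and every $\delta>0$, there is a constant $k$ with the following property. For all large $h$, some function of $k$ linear threshold functions of $X$ has accuracy at least $\alpha^-(\theta)-\delta$.*

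Theorems 1 and 2 together prove (1). For the grammars and noise levels of Theorem 2, this has two consequences.

- **A criterion for shallow optimal inference.** If $\alpha^-=\alpha^+$, then $\mathsf{TC}^0$ approaches the Bayes accuracy. Otherwise, every accuracy strictly between $\alpha^-$ and $\alpha^+$ is $\mathsf{NC}^1$-hard to attain, and it is attained in $\mathsf{NC}^1$ (Appendix D.2).

- **Finitely many extra layers do not help.** Unless $\mathsf{TC}^0=\mathsf{NC}^1$, constantly many threshold units and a lookup table come within $\delta$ of every constant-depth, polynomial-size, log-precision transformer.

Below the KS threshold, $\alpha^-$ is the accuracy of guessing (Appendix C.3). The following example, proved in Appendix D.1, shows that crossing the threshold need not close the gap.

**Theorem 3 (A hard phase above the KS threshold).** *For every small $\delta>0$, there is a binary noisy grammar with uniform prior and $\theta^2\rho>1$ for which the following hold.*

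1. *Constantly many threshold units attain accuracy $1/2+\Omega(1)$.*
2. *Attaining accuracy $1/2+\delta$ is $\mathsf{NC}^1$-hard in the sense of Theorem 1.*
3. *An $\mathsf{NC}^1$ predictor attains accuracy $1-\delta$.*

## 5 Analysis

This section proves Theorem 1 and Corollary 1. We couple the survey to the tree in a new way, which preserves both the law of $(\sigma_o,X)$ and the joint law of $\sigma_o$ and the survey. Given the survey, the leaves then form an exact local randomized encoding of the word problem for $S_5$, in the sense of Applebaum, Ishai and Kushilevitz (2006).

A *record* $\tau$ of a vertex $v$ is an outcome of the survey on the subtree of $v$. It is *open* if $v$ itself is unrevealed. Let $P_a(\tau)$ be its probability given $\sigma_v=a$. We only consider pairs $(\tau,a)$ with $P_a(\tau)>0$.

Cut the levels into consecutive blocks. For a vertex at the top of a block, with record $\tau$ and symbol $a$, a *block kernel* $\Lambda_{\tau,a}$ draws a pair $(s,y)$. Here $s$ is an outcome of the survey strictly below the vertex, and $y$ assigns symbols, consistent with $s$, to its descendants at the bottom of the block. These descendants read their records from $s$. Running block kernels independently from the root downward gives a law $Q_{\tau,a}$ on the leaves.

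The proof has two parts.

- *Decorrelation.* We first remove all dependence between the top of a block and each single vertex at its bottom.

**Proposition 1.** *There are constants $T,c_0>0$, depending only on $(q,d,\kappa,\varepsilon)$, such that for $h\ge4T$ there exist a survey rate $\varepsilon'\in[\varepsilon/2,\varepsilon]$, blocks of at most $T$ levels, and block kernels with the following properties.*

*(i) The mixture $\sum_\tau P_a(\tau)Q_{\tau,a}$ is the law of $X$ given $\sigma_o=a$.*

*(ii) For open $\tau$, the law of $s$ under $\Lambda_{\tau,a}$ does not depend on $a$.*

*(iii) At least $h/(2T)$ blocks are active, in the following sense. For open $\tau$ and each $s$ that can be drawn, let $\nu_a$ be the conditional law of the unrevealed bottom symbols. Then $\nu_a$ gives every string mass at least $c_0$, and its one-coordinate marginals do not depend on $a$.*

- *Local encoding.* We then let symbols be functions of an input word and use each active block to simplify these functions.

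**Proposition 2.** *For these kernels, there are constants $m,c'>0$, depending only on $(q,d,\kappa,\varepsilon)$, such that the following holds with $\ell=2^{\lfloor c'h\rfloor}$. For every open root record $\tau$ and all $a,b\in[q]$, there is a random map $Y:S_5^\ell\to[q]^n$, each of whose coordinates always depends on at most $m$ letters, such that for every word $w$,*

$$Y(w)\sim Q_{\tau,a}\ \text{ if }w_1\cdots w_\ell=\mathrm{id},\qquad Y(w)\sim Q_{\tau,b}\ \text{ otherwise}.$$

The propositions are proved in Appendices A and B.

### 5.1 Proof of Theorem 1

Put $\delta=n^{-C}$. By Proposition 1(i),

$$\mathrm{acc}(f_h)=\sum_a\pi(a)\sum_\tau P_a(\tau)\,Q_{\tau,a}[f_h=a].$$

Consider the following predictor, which sees only the survey $\tau$. If the root is revealed, it returns the root. Otherwise it draws a string from $Q_{\tau,1}$ and applies $f_h$. Its accuracy is at most $\alpha_h(\varepsilon')\le\alpha_h(\varepsilon)$. Subtracting the two accuracies, we find an open $\tau$ and a symbol $a$ with

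$$Q_{\tau,a}[f_h=a]-Q_{\tau,1}[f_h=a]\ge\delta.$$

Take $k=O(\ell/\delta^2)$ independent copies $Y_1,\dots,Y_k$ of the map in Proposition 2, with $b=1$. Apply Hoeffding's inequality and a union bound over the $120^\ell$ words. For some realization, the fraction of $i$ with $f_h(Y_i(w))=a$ is within $\delta/3$ of its mean for every $w$. Fix that realization. One threshold gate on these $k$ indicators decides whether $w_1\cdots w_\ell=\mathrm{id}$.

Given a language in $\mathsf{NC}^1$, apply Barrington's theorem, take the least $h$ for which $\ell$ is at least the word length, and pad with identity letters. Then $n$ is polynomial in the input length, and each leaf depends on at most $m$ input bits. ∎

### 5.2 Proof of Corollary 1

Choose $c$ so that $mn^c<\ell$ for large $h$, and fix an open $\tau$ and symbols $a,b$. Feed $Y$ a word that is uniform subject to having a prescribed product. Any $\ell-1$ of its letters are independent and uniform, whatever the product is. Hence $Q_{\tau,a}$ and $Q_{\tau,b}$ have the same marginal on any set of at most $n^c$ leaves.

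It follows that the mean of $f$ under $Q_{\tau,\sigma_o}$ is a function $F(\tau)$ of the record alone. This is also true when $\tau$ reveals the root. By Proposition 1(i) and Jensen's inequality,

$$\mathbb E(f(X)-g(\sigma_o))^2\ge\mathbb E(F(\tau)-g(\sigma_o))^2\ge\mathbb E\,\mathrm{Var}(g(\sigma_o)\mid S^{\varepsilon'}).$$

The last expression is nonincreasing in the rate, and $\varepsilon'\le\varepsilon$. ∎

## 6 Discussion

For generic noisy grammars, we have identified the lower BP fixed point as the limit of constant-depth computation, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. The value of growing depth is therefore the gap between two fixed points of one recursion.

The results have three limitations. First, Theorem 2 omits countably many noise levels and the grammars that are not isotropic, although Theorem 1 holds for them. Second, positivity cannot simply be dropped. In the noiseless parity grammar, a sparse survey is nearly useless, yet the root is computable in $\mathsf{TC}^0$. We do not know which noiseless grammars are hard. Third, the reduction is nonuniform and its exponent $c'$ is very small, so it gives no useful bound at practical heights.

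## References

- Abbe, E., Cornacchia, E., Gu, Y., and Polyanskiy, Y. (2021). Stochastic block model entropy and broadcasting on trees with survey. *COLT*.
- Applebaum, B., Ishai, Y., and Kushilevitz, E. (2006). Cryptography in NC⁰. *SIAM J. Comput.*
- Babai, L., Nisan, N., and Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*
- Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*
- Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- Cagnetta, F., Petrini, L., Tomasini, U., Favero, A., and Wyart, M. (2024). How deep neural networks learn compositional data: the random hierarchy model. *Phys. Rev. X*.
- Gu, Y. and Polyanskiy, Y. (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. *COLT*.
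- Huang, H. and Mossel, E. (2025). Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.
- Janson, S. and Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*
- Kanade, V., Mossel, E., and Schramm, T. (2016). Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*.
- Kesten, H. and Stigum, B. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*
- Koehler, F. and Mossel, E. (2022). Reconstruction on trees and low-degree polynomials. *NeurIPS*.
- Mei, S. (2024). U-Nets as belief propagation: efficient classification, denoising, and diffusion in generative hierarchical models. Preprint.
- Merrill, W. and Sabharwal, A. (2023). The parallelism tradeoff: limitations of log-precision transformers. *TACL*.
- Moitra, A., Mossel, E., and Sandon, C. (2020). Parallels between phase transitions and circuit complexity? *COLT*. arXiv:1904.05483.
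- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Mossel, E. (2016). Deep learning and hierarchal generative models. Preprint.
- Mossel, E., Neeman, J., and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Ren, Y., Dandi, Y., Krzakala, F., and Lee, J. D. (2026). Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
- Ricci-Tersenghi, F., Semerjian, G., and Zdeborová, L. (2019). Typology of phase transitions in Bayesian inference problems. *Phys. Rev. E*.
- Rogers, L. C. G. and Pitman, J. (1981). Markov functions. *Ann. Probab.*
- Yu, Q. and Polyanskiy, Y. (2022). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. Preprint.

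## Appendix A. Decorrelation

This appendix proves Proposition 1. Set

$$
p_0=\frac{\kappa^{d+1}}{q^d},\quad c_1=\frac{p_0^{3/2}}{10},\quad \beta=\frac\varepsilon4,\quad \gamma=\frac{\kappa^3c_1^2\beta^2\varepsilon}{4q},\quad T=\Big\lceil\frac{8\log q}{\varepsilon\gamma}\Big\rceil,\quad c_0=\frac{p_0^{d^T}}2.
$$

### A.1 Selecting the blocks

Take a vertex $v$ of height $j$, give $\sigma_v$ the uniform law, and let $S$ be the survey of rate $x$ strictly below $v$. For $1\le t\le j$, define

$$\chi_{j,t}(x)=\sum_{u\text{ at distance }t\text{ below }v}I(\sigma_v;\sigma_u\mid S).$$

The next lemma is a form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

**Lemma 1.** $\int_0^1\sum_{t\le j}\chi_{j,t}(x)\,dx\le\log q$.

**Proof of Lemma 1.** Let $R$ be the revealed set and $F(R)=I(\sigma_v;\sigma_R)$. This set function is increasing and takes values in $[0,\log q]$. Differentiating the product measure and applying the chain rule gives

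$$
\frac{d}{dx}\mathbb EF(R)=\sum_u\mathbb E[F(R\cup\{u\})-F(R\setminus\{u\})]\ge\sum_u\mathbb E[F(R\cup\{u\})-F(R)]=\sum_t\chi_{j,t}(x).
$$

Integrating over $x$ proves the lemma. ∎

Summing over $j$, we find $\varepsilon'\in[\varepsilon/2,\varepsilon]$ with $\sum_{j,t}\chi_{j,t}(\varepsilon')\le2h\log q/\varepsilon$. Hence some $t\le T$ satisfies $\sum_{j=t}^h\chi_{j,t}(\varepsilon')\le\gamma h/4$. Since $h\ge4T$, at least $h/2$ heights $j\ge t$ have $\chi_{j,t}(\varepsilon')\le\gamma$.

At least $h/(2T)$ of these heights lie in one residue class modulo $t$. For each of them, the levels from $j$ down to $j-t$ form an active block. Every remaining level forms an idle block.

### A.2 Equalizing the marginals

Fix the top vertex $v$ of an active block. Let $L_a(s)=\mathbb P[S=s\mid\sigma_v=a]$, and let $\bar L$ be the average of the $L_a$. Since $K_j(y\mid a)\ge\kappa K_j(y\mid b)$,

$$L_a(s)\ge\kappa L_b(s)\qquad\text{for all }a,b,s. \tag{2}$$

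The same inequality holds at every other vertex.

Let $U$ be the set of bottom vertices that $s$ does not reveal. Let $\mu_{s,a}$ be the law of $\sigma_U$ given $S=s$ and $\sigma_v=a$, and let $\mu_s$ be its law given $S=s$ alone. A superscript $u$ denotes a marginal. Put

$$e(s)^2=\sum_a\sum_{u\in U}\mathrm{TV}(\mu^u_{s,a},\mu^u_s)^2,$$

and call $s$ *regular* if $e(s)\le c_1\beta$.

By (2), each value of $\sigma_v$ has posterior probability at least $\kappa/q$. Pinsker's inequality then gives $\mathbb E_{\bar L}\,e(s)^2\le q\gamma/(2\kappa)$. By Markov's inequality,

$$\bar L(\text{irregular})\le\kappa^2\varepsilon/8. \tag{3}$$

The next lemma uses the duality between matching marginals and low-degree tests, as in Bogdanov et al. (2016).

**Lemma 2.** *For every regular $s$ and every $a$, there is a law $\nu_{s,a}$ on $[q]^U$ with marginals $\mu_s^u$ such that $c_0\le\nu_{s,a}\le(1+\beta)\mu_{s,a}$ pointwise.*

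**Proof of Lemma 2.** Condition further on the symbols one level above the bottom. The groups of siblings in $U$ become independent. Within a group, the weight of an assignment is one rule probability times at most $d$ likelihoods of the survey further down. By positivity and (2), every assignment to a group has probability at least $p_0$. In particular, $\mu_{s,a}\ge2c_0$.

Let $F=\sum_{u\in U}f_u(\sigma_u)$ be a nonconstant additive function, and let $F_g$ be the contribution of group $g$. Put

$$V^2=\sum_g\mathrm{osc}(F_g)^2\ge\sum_u\mathrm{osc}(f_u)^2.$$

Under the conditioning, $D=F-\mathbb EF$ satisfies $\mathbb ED^2\ge p_0V^2/2$ and $\mathbb ED^4\le3V^4$. By Hölder's inequality, every real $z$ satisfies

$$\mathbb E|F-z|\ge\tfrac12\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{2(\mathbb ED^4)^{1/2}}\ge c_1V.$$

Averaging over the conditioning gives the same lower bound under $\mu_{s,a}$. By Cauchy–Schwarz and regularity,

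$$\mathbb E_{\mu_s}F-\mathbb E_{\mu_{s,a}}F\le e(s)V\le\beta\min_z\mathbb E_{\mu_{s,a}}|F-z|=\max_\varphi\mathbb E_{\mu_{s,a}}[\varphi F].$$

The maximum is over functions with $|\varphi|\le\beta$ and $\mathbb E_{\mu_{s,a}}\varphi=0$, and the equality is linear programming duality. For constant $F$, both ends of this display are zero.

Thus no linear functional separates $(\mu_s^u)_{u\in U}$ from the compact convex set of marginal vectors of the laws $(1+\varphi)\mu_{s,a}$. One of these laws therefore has the required marginals. It is at least $\mu_{s,a}/2\ge c_0$. ∎

### A.3 Proof of Proposition 1

Let $\mu_a(s,y)=L_a(s)\mu_{s,a}(y)$ be the true law of the survey and the bottom symbols, where revealed symbols are read from $s$. We construct kernels satisfying

$$\sum_\tau P_a(\tau)\Lambda_{\tau,a}=\mu_a, \tag{4}$$

an intertwining relation in the spirit of Rogers and Pitman (1981).

**Idle blocks.** Take $s$ from $\tau$ and draw $y\sim\mu_{s,a}$. Then (4) and (ii) are immediate.

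**Active blocks.** For an open $\tau$, take $s$ from $\tau$ if it is regular, and otherwise draw a new $s$ from $\bar L(\cdot\mid\text{regular})$. Then draw $y\sim\nu_{s,a}$. This gives (ii) and (iii).

The open records contribute nothing to the left side of (4) at irregular $s$. At regular $s$, by (2), (3) and Lemma 2, they contribute

$$
(1-\varepsilon')\Big[L_a(s)+L_a(\text{irregular})\frac{\bar L(s)}{\bar L(\text{regular})}\Big]\nu_{s,a}(y)\le\Big(1-\frac\varepsilon2\Big)\Big(1+\frac\varepsilon4\Big)^2\mu_a(s,y)\le\mu_a(s,y).
$$

What remains of $\mu_a$ is a nonnegative measure of mass $\varepsilon'$. Normalize it and use it as $\Lambda_{\tau,a}$ for every record that reveals $\sigma_v=a$. This proves (4).

**The law of the leaves.** Under $\mu_a$, the bottom symbols have their true law. Given these symbols, the bottom records are independent, with laws $P_{y_u}$. Property (i) therefore follows from (4) by induction over the blocks, starting at the leaves. ∎

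## Appendix B. Local encoding

This appendix proves Proposition 2. Put $M=d^T$, $\eta=c_0/(16M)$, $r=\lceil2/\eta\rceil$ and $m=2r^2$.

### B.1 One active block

**Lemma 3.** *Let $|U|\le M$, and let $\nu_a,\nu_b\ge c_0$ be laws on $[q]^U$ with equal one-coordinate marginals. Let $A$ be a subset and $A'$ a random subset of a finite set $Z$. Suppose that*

$$\mathbf 1_A-\mathbb E\mathbf 1_{A'}=\sum_j\lambda_j\mathbf 1_{B_j}\mathbf 1_{C_j},\qquad\sum_j|\lambda_j|\le\eta. \tag{5}$$

*Then there is a random map $Z\to[q]^U$ whose value at $z$ has law $\nu_a$ for $z\in A$ and law $\nu_b$ otherwise. In every realization, each coordinate is a function of the indicator of one set, which is a $B_j$, a $C_j$, or a possible value of $A'$.*

**Proof of Lemma 3.** Order $U$. For $y\in[q]^U$, an index $i$ and bits $\xi_1,\xi_2$, define a string $y^i(\xi_1,\xi_2)$ as follows. It copies the first $i-1$ coordinates of $y$ if $\xi_1=1$, copies coordinate $i$ if $\xi_2=1$, and equals the symbol $1$ everywhere else. Set

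$$\square_{y,i}=\delta_{y^i(1,1)}-\delta_{y^i(1,0)}-\delta_{y^i(0,1)}+\delta_{y^i(0,0)}.$$

By telescoping, $\sum_i\square_{y,i}$ equals $\delta_y$ plus terms that each depend on at most one coordinate of $y$. The signed measure $\Delta=\nu_a-\nu_b$ annihilates such terms, so

$$\Delta=\sum_{y,i}\Delta(y)\,\square_{y,i}. \tag{6}$$

For each triple $(j,y,i)$, define a random map using three independent fair bits $\zeta,\zeta',\zeta''$.

- Let $\xi_1=\zeta$ on $B_j$ and $\xi_1=\zeta'$ off $B_j$.
- On $C_j$, let $\xi_2=\zeta$ if $\lambda_j\Delta(y)\ge0$ and $\xi_2=1-\zeta$ otherwise. Off $C_j$, let $\xi_2=\zeta''$.
- Output $y^i(\xi_1,\xi_2)$.

At the point $z$, the law of the output is the average of the four point masses plus $\pm\frac14\mathbf 1_{B_j}(z)\mathbf 1_{C_j}(z)\square_{y,i}$, with the sign of $\lambda_j\Delta(y)$.

Use this map with probability $4|\lambda_j\Delta(y)|$. These probabilities sum to some $\omega\le8M\eta=c_0/2$. By (5) and (6), their total contribution to the law at $z$ is

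$$\Xi+\big(\mathbf 1_A(z)-\mathbb E\mathbf 1_{A'}(z)\big)\Delta,$$

where $\Xi$ is a nonnegative measure of mass $\omega$ that does not depend on $z$.

Both $\nu_a-\Xi$ and $\nu_b-\Xi$ are nonnegative. With the remaining probability $1-\omega$, independently draw $A'$ and one string from each of their normalizations. Output the first string on $A'$ and the second off $A'$. This contributes $\nu_b-\Xi+\mathbb E\mathbf 1_{A'}(z)\,\Delta$. The two contributions add up to $\nu_b+\mathbf 1_A(z)\Delta$, as required. ∎

### B.2 Simplifying a set

Following Babai, Nisan and Szegedy (1992), call a subset of $S_5^k$ a *cylinder* if membership in it does not depend on some coordinate.

**Lemma 4.** *Let $k>m$ and let $A\subseteq S_5^k$ be nonempty. Then (5) holds with cylinders $B_j,C_j$ and a random set $A'$ that is always either a cylinder or a proper subset of $A$.*

**Proof of Lemma 4.** Suppose first that $|A|>r$. Obtain $A'$ by deleting a uniformly random point of $A$, so that $\mathbf 1_A-\mathbb E\mathbf 1_{A'}=\mathbf 1_A/|A|$. Partition $A$ into at most $2|A|/r$ parts of size at most $r$.

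Fix a part $R$. Since $\binom k2>\binom r2$, there are coordinates $i\ne i'$ such that no two points of $R$ differ in exactly $\{i,i'\}$. Let $B$ be the set of points that agree with some point of $R$ outside $i$, and define $C$ likewise for $i'$. A point of $(B\cap C)\setminus R$ would give two points of $R$ that differ in exactly $\{i,i'\}$. Hence $R=B\cap C$. Summing over the parts gives (5) with total weight at most $2/r\le\eta$.

Now suppose that $|A|\le r$. Let $H$ be the set of coordinates $i$ such that no two points of $A$ differ only at $i$. Then $|H|\ge k-r^2\ge r^2$. Choose $i\in H$ uniformly, and let $A'$ be the cylinder of points that agree with some point of $A$ outside $i$. The lines in direction $i$ through the points of $A$ are disjoint, so

$$\mathbb E\mathbf 1_{A'}(z)-\mathbf 1_A(z)=\frac1{|H|}\sum_{x\in A}\mathbf 1\{z\text{ differs from }x\text{ in exactly one coordinate, which lies in }H\}.$$

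Split $[k]$ into two nonempty parts. Each event in the sum is a disjoint union of two events, according to which part contains the differing coordinate. Each of these is the intersection of a condition on the first part and a condition on the second, hence of two cylinders. The total weight is at most $2r/|H|\le\eta$. ∎

### B.3 Proof of Proposition 2

A *program of scale $i$ and size $k$* consists of $k$ dyadic subintervals of $[\ell]$ of length $2^i$, a set $A\subseteq S_5^k$, and two symbols. On a word $w$, it returns the first symbol if the tuple of interval products lies in $A$, and the second symbol otherwise. A program with $A=\emptyset$ is constant, and we regard it as having size $0$.

We assign a record and a program to every vertex on a block boundary, without looking at $w$. The root receives $\tau$ and the program of size $1$ that tests whether the whole product is the identity.

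At the top of each block, as long as $k\le m$ and $i>0$, split every interval in half and rewrite $A$ accordingly. This does not change the function, and it keeps $k\le2m$. Then proceed as follows, with fresh randomness.

- If the record is not open, the symbol is a known constant. Sample the block kernel and give the bottom vertices constant programs.
- If the record is open, draw $s$. By Proposition 1(ii), this does not require the symbol. Revealed bottom vertices receive constant programs.
  - If the block is active and $k>m$, apply Lemmas 3 and 4 to the unrevealed bottom vertices. A program whose set is a cylinder drops the unused interval.
  - Otherwise, draw one bottom string given $s$ for each of the two symbols, and let the unrevealed bottom vertices inherit $A$.

Fix $w$. Conditionally on all earlier choices, each step produces records and symbols with law $\Lambda_{\tau_v,\sigma_v(w)}$, independently across vertices. The leaves therefore have the claimed law.

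It remains to check locality. Whenever Lemma 4 is used, each bottom program has a smaller size, or the same size and a smaller set. Along any path, this can happen at most $R_0=m\cdot120^{2m}$ times at each of the $\log_2\ell$ scales below the initial one. Take $c'=1/(2TR_0)$. Every path crosses at least $R_0\log_2\ell$ active blocks, so every leaf program depends on at most $m$ letters. ∎

## Appendix C. Proof of Theorem 2

We exclude the value of $\theta$ with $\theta^2\rho=1$ and the discontinuities of the monotone function $\alpha^-$. These form a countable set.

The top $t$ levels of the tree contain at most $d^t$ vertices, so (F2) gives

$$W_{\varepsilon,h+t}\preceq E_{\varepsilon d^t}\,\mathcal B_\theta^tW_{\varepsilon,h}. \tag{7}$$

### C.1 Weak observations

**Lemma 5.** *Let $\lambda,\lambda_0\in(0,1)$ and $0<\theta_0<\theta<1$.*

*(i) If $W(z\mid a)\le(1+\lambda)W(z\mid b)$ for all $z,a,b$, then $W\preceq N_\lambda$.*

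*(ii) If $\lambda$ is small enough in terms of $(q,\lambda_0,\theta_0/\theta)$, then every $V\succeq N_{\lambda_0}$ satisfies $N_{\theta_0}(V\otimes N_\lambda)\preceq N_\theta V$.*

*(iii) If $t$ is large enough in terms of $(q,d,\theta_0,\lambda)$, then every $V$ and every $\xi\le d^{-t}$ satisfy*

$$\mathcal B_{\theta_0}^tE_\xi V\preceq E_{\xi^2d^{2t}}\big((\mathcal B_{\theta_0}^tV)\otimes N_\lambda\big).$$

**Proof of Lemma 5.** For (i), let $\bar W$ be the output law for a uniform input. Then $G(\cdot\mid a)=(W(\cdot\mid a)-(1-\lambda)\bar W)/\lambda$ is a channel, and $W=N_\lambda G$.

For (ii), put $p=\theta_0/\theta$. It suffices to show that $N_p(V\otimes N_\lambda)\preceq V$. On input $a$, the left side outputs $(z,b)$ with probability

$$\frac{p(1-\lambda)}qV(z\mid a)+\Big[p\lambda V(z\mid a)\mathbf 1\{b=a\}+\frac{1-p}q\sum_{a'}(V\otimes N_\lambda)(z,b\mid a')\Big].$$

The first term is a multiple of a post-processing of $V$. The bracket is a multiple of a channel whose likelihood ratios are at most $1+\lambda q^2/((1-p)(1-\lambda))$. For small $\lambda$, part (i) shows that this channel is $\preceq N_{\lambda_0}\preceq V$. A mixture of post-processings of $V$ is again one, which proves (ii).

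For (iii), two or more of the $d^t$ bottom symbols are revealed with probability at most $\xi^2d^{2t}$. By (F2), it suffices to treat the case where a single symbol $\sigma_u$ is revealed.

Condition on all outputs of $V$. The symbols along the path from the root to $u$ form a Markov chain. With $\kappa=((1-\theta_0)/q)^d$, any two rows of each transition matrix are within a factor $\kappa^{-2}$ of each other entrywise. The first $t-1$ steps therefore contract total variation by $(1-\kappa^2)^{t-1}$. After the last step, the channel from the root to $\sigma_u$ has likelihood ratios at most $1+\kappa^{-2}(1-\kappa^2)^{t-1}$. For large $t$, part (i) simulates $\sigma_u$ from the outputs of $V$ and an independent output of $N_\lambda$. ∎

**Lemma 6.** *If $\theta^2\rho>1$, there are constants $k_0,\lambda_0>0$ with the following property. At every vertex $v$, some $k_0$ threshold functions of the leaves below $v$ form a channel from $\sigma_v$ that is $\succeq N_{\lambda_0}$.*

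**Proof of Lemma 6.** We use the KS estimator. Set $Z_v=\psi(\sigma_v)$ at the leaves. For a vertex with children $v_1,\ldots,v_d$, set

$$Z_v=\frac1{\theta\rho}\sum_iA_i^\top(Z_{v_i}-\theta b_i).$$

This is affine in the encoded leaves, and $\mathbb E[Z_v\mid\sigma_v]=\psi(\sigma_v)$ by isotropy. Suppose that the conditional covariances at one height have norm at most $x$. By the law of total variance, those at the next height have norm at most $x/(\theta^2\rho)+O(1)$. They are therefore bounded uniformly in the height.

Clip each coordinate of $Z_v$ to $[-B,B]$ and round it to a multiple of $1/B$. The result $Z_v'$ is determined by $O(qB^2)$ threshold functions, and its conditional means are within $O(1/B)$ of $\psi$.

For a large constant $B$, these means are affinely independent. Their barycentric coordinates $g_1,\dots,g_q$ are bounded on $[-B,B]^{q-1}$, uniformly in $v$. For small $\lambda_0$, we may therefore output $b$ with probability $\lambda_0g_b(Z_v')+(1-\lambda_0)/q$. Since each $g_b$ is affine, the resulting channel is exactly $N_{\lambda_0}$. ∎

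### C.2 Above the threshold

Let $\theta^2\rho>1$. We show that the statistics of Lemma 6 nearly dominate a survey of a slightly noisier model. Choose parameters in the following order.

1. Take $\theta_0<\theta$ with $\alpha^-(\theta_0)\ge\alpha^-(\theta)-\delta/4$.
2. Take $\lambda\le\delta/4$ as in Lemma 5(ii), with $\lambda_0$ from Lemma 6. Then take $t$ as in Lemma 5(iii).
3. Put $\xi=\min\{\delta/4,\,d^{-2t}/2\}$ and $\varepsilon=\xi d^{-t}/2$.
4. Let $W_j$ be the survey channel $W_{\varepsilon,jt}$ of the model $(\Gamma,\theta_0)$. Take $J$ with $\mathrm{acc}(W_J)\ge\alpha^-(\theta_0)-\delta/4$.

In the model $(\Gamma,\theta)$ with $h\ge Jt$, compute the threshold functions of Lemma 6 at all vertices of depth $0,t,\dots,Jt$. Their number does not depend on $h$. Let $V_j$ be the channel from a vertex of depth $(J-j)t$ to the threshold values computed in its subtree. Then $V_j\succeq N_{\lambda_0}$ and $V_{j+1}\succeq\mathcal B_\theta^tV_j$. By Lemma 5(ii) and (F1),

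$$\mathcal B_{\theta_0}^t(V_j\otimes N_\lambda)\preceq\mathcal B_\theta^tV_j\preceq V_{j+1}. \tag{8}$$

We claim that $W_j\preceq E_\xi(V_j\otimes N_\lambda)$ for all $j\le J$. This holds for $j=0$ because $\varepsilon\le\xi$. For the inductive step, apply (7) at $\theta_0$, then Lemma 5(iii) and (8):

$$W_{j+1}\preceq E_{\varepsilon d^t}\,\mathcal B_{\theta_0}^tE_\xi(V_j\otimes N_\lambda)\preceq E_{\varepsilon d^t+\xi^2d^{2t}}(V_{j+1}\otimes N_\lambda)\preceq E_\xi(V_{j+1}\otimes N_\lambda).$$

Since $V_J\otimes N_\lambda\preceq E_\lambda V_J$, we conclude that

$$\mathrm{acc}(V_J)\ge\mathrm{acc}(W_J)-\xi-\lambda\ge\alpha^-(\theta)-\delta.$$

The Bayes rule for $V_J$ is the required predictor.

### C.3 Below the threshold

Let $\theta^2\rho<1$. We show that $\alpha^-(\theta)=\max_a\pi(a)$, which a constant predictor attains.

Write any channel as $W(z\mid a)=\bar W(z)(1+\langle\psi(a),y_z\rangle)$. Under $\bar W$, the vector $y$ is bounded and has mean zero. Let $x(W)$ be the operator norm of $\mathbb E\,yy^\top$. It is monotone under $\preceq$ by Jensen's inequality, and

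$$x(E_\varepsilon W)\le x(W)+O(\varepsilon),\qquad\mathrm{acc}(W)\le\max_a\pi(a)+O\big(\sqrt{x(W)}\big).$$

Put $x=x(W)$, take independent copies $y_u$ at the $d^t$ vertices of depth $t$, and write

$$\mathbb E\Big[\prod_u\big(1+\langle\psi(\sigma_u),y_u\rangle\big)\,\Big|\,\sigma_o=a,\ (y_u)\Big]=\zeta_0+\langle\psi(a),\zeta\rangle.$$

Then $x(\mathcal B_\theta^tW)=\|\mathbb E[\zeta\zeta^\top/\zeta_0]\|$.

The vector $\zeta$ is multilinear in the $y_u$ and has no constant term. Its linear part is $\sum_uA_u^\top y_u$, where $A_u$ is $\theta^t$ times the product of the matrices along the path to $u$. Isotropy gives $\sum_uA_u^\top A_u=(\theta^2\rho)^tI$. Terms that involve different sets of vertices are orthogonal, so

$$\|\mathbb E\zeta\zeta^\top\|\le(\theta^2\rho)^tx+O_t(x^2).$$

Call $u$ large if $|\langle\psi(b),y_u\rangle|>d^{-t}/2$ for some $b$. Two or more vertices are large with probability $O_t(x^2)$, and $\zeta\zeta^\top/\zeta_0$ is always $O_t(1)$. If at most one vertex is large, then $\zeta_0\ge\kappa/2$, because that vertex takes each symbol with probability at least $\kappa$. Hence

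$$x(\mathcal B_\theta^tW)\le\frac2\kappa(\theta^2\rho)^tx+O_t(x^2).$$

Fix $t$ so that the first coefficient is at most $1/2$. By (7), the numbers $x_j=x(W_{\varepsilon,jt})$ satisfy $x_0=O(\varepsilon)$ and $x_{j+1}\le x_j/2+O_t(x_j^2+\varepsilon)$. For small $\varepsilon$, induction gives $x_j=O_t(\varepsilon)$ for all $j$. Letting $\varepsilon\downarrow0$ completes the proof of Theorem 2. ∎

## Appendix D. The gap between the fixed points

### D.1 Proof of Theorem 3

Use the symbols $\pm1$. The grammar rewrites $a$ as two copies of $a$, followed by $J$ independent triples, each uniform subject to having product $a$. Let $J$ be the least odd integer above $128\log(1/\delta)$, and let $2\theta^2=1+\delta^2/8$. Take $\delta\le1/10$ small enough that $J\delta^2\le1/16$.

**Detection.** The two copies have $A_i=1$ and all other children have $A_i=0$. Thus $\rho=2$ and $\theta^2\rho>1$. Part 1 follows from Lemma 6.

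**The survey accuracy.** For an observation of a uniform sign, let $y$ be the posterior mean and $x=\mathbb Ey^2$. The model is invariant under flipping all signs, so every posterior mean below has a symmetric law. If each child has value $x$, then a copy gives the parent an observation of value $\theta^2x$, and a triple gives one of value $(\theta^2x)^3$.

Combining two conditionally independent observations gives

$$1-x=\mathbb E\,\frac{(1-y_1^2)(1-y_2^2)}{1+y_1y_2}\ge(1-x_1)(1-x_2).$$

Here $y_1,y_2$ are independent, $0/0$ is read as $0$, and the inequality follows by averaging over the sign of $y_1$. The values $x_h$ of the survey therefore satisfy $x_0=\varepsilon$ and

$$x_{h+1}\le1-(1-\theta^2x_h)^2+Jx_h^3+\varepsilon.$$

Take $\varepsilon=\delta^4/16$. The right side is increasing in $x_h$, and at $x_h=\delta^2$ it is at most $\delta^2-\delta^4/8+J\delta^6+\varepsilon\le\delta^2$. Hence $x_h\le\delta^2$ and $\alpha_h(\varepsilon)\le1/2+\delta/2$ for all $h$. Part 2 follows from Theorem 1.

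**A deep predictor.** Estimate each symbol by the majority, over its $J$ triples, of the product of the three child estimates. This is an $\mathsf{NC}^1$ circuit. By symmetry, the event of an error at a vertex is independent of its symbol.

If each child errs with probability at most $\delta$, the votes are conditionally independent and have correlation at least $(\theta(1-2\delta))^3\ge1/8$ with the parent. By Hoeffding's inequality, the parent errs with probability at most $e^{-J/128}\le\delta$. Induction from the leaves proves part 3. ∎

### D.2 Logarithmic depth approaches the Bayes accuracy

We adapt the sampling argument of Moitra et al. (2020) to $\kappa$-positive models. Each vertex runs a randomized procedure that fails with probability at most $1/2$. Otherwise it returns $a$ with probability proportional to the likelihood of $a$ given the leaves below. A leaf returns its own symbol.

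One trial at a vertex of height $j$ calls all children to obtain $y$, draws $a$ uniformly, and accepts with probability $K_j(y\mid a)$. An accepted value has the required law, and a trial succeeds with probability at least $\kappa2^{-d}$. A constant number of trials therefore suffices. The resulting formula has depth $O(h)$ and polynomial size.

By positivity, all normalized likelihoods at the root are at least $\kappa/q$. Constantly many runs at the root thus estimate the posterior well enough to come within $\delta$ of the Bayes accuracy. Fixing the best outcome of the randomness gives an $\mathsf{NC}^1$ predictor. ∎
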